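# A PAC-Bayes-λ Bound without the $\ln\sqrt n$ Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes-λ inequality of Thiemann, Igel, Wintenberger, and Seldin allows the trade-off parameter $\lambda$ to be tuned on the sample. Its confidence term is $\ln\frac{2\sqrt n}{\delta}$, where $n$ is the sample size. We prove that the inequality holds with $\ln\frac{2}{\delta}$, still for all posteriors and all $\lambda$ at once. This follows from a sharper inequality, valid for every nonnegative loss, whose confidence term is optimal up to $\ln 2$. For the PAC-Bayes-kl inequality we replace Maurer's factor $2\sqrt n$ by $10+3\ln n$. Neither result increases the coefficient of the Kullback-Leibler divergence. Finally, we determine up to a constant factor the largest number of hypotheses for which the PAC-Bayes-λ bound is strongly quasiconvex whatever the empirical losses are.

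## 1. Introduction

PAC-Bayesian inequalities (McAllester, 1998) control the expected loss of a hypothesis drawn from a posterior distribution $\rho$, which may be chosen after seeing the data. They balance the empirical loss of $\rho$ against its Kullback-Leibler (KL) divergence from a prior $\pi$. Thiemann et al. (2017) expressed this balance through a parameter $\lambda$ and showed how to minimize the resulting PAC-Bayes-λ bound over both $\rho$ and $\lambda$.

The best $\lambda$ depends on the sample. Earlier work deals with this in three ways.

- One can fix $\lambda$ in advance. The confidence term is then $\ln\frac1\delta$ (Catoni, 2007), but the bound is loose when the guess is wrong.
- One can take a union bound over a grid of values (Catoni, 2007; Seldin et al., 2012). Depending on the grid, this multiplies the KL divergence by a factor larger than one or adds a term that grows with the divergence or with $n$.
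- One can start from the PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004), as Thiemann et al. (2017) and Rodríguez-Gálvez et al. (2024) do. This covers all $\lambda$ at the price of a term $\ln\sqrt n+O(1)$.

Langford (2002) asked whether the logarithmic term in the PAC-Bayes-kl inequality is necessary. Maurer (2004) halved it and showed that the exponential moment used in his proof really is of order $\sqrt n$. Foong et al. (2021) studied the question and left it open. Later refinements go in other directions. Jang et al. (2023) strengthen the left hand side and make the inequality uniform in time, but keep the term $\ln\sqrt n$. Kuzborskij et al. (2024) replace the KL divergence by another divergence. These two results neither imply ours nor follow from them.

We show that the factor $\sqrt n$ can be deleted from the PAC-Bayes-λ inequality. Tuning $\lambda$ on the data therefore adds at most $\ln 2$ to the confidence term. For the PAC-Bayes-kl inequality we reduce the extra term from $\frac12\ln n+O(1)$ to $\ln\ln n+O(1)$. To our knowledge, this is the first reduction of its order that adds no further dependence on the KL divergence. It does not settle whether a constant suffices there.

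Both proofs rest on maximal inequalities over the trade-off parameter. The closest earlier result of this kind is due to Ming et al. (2026), who prove that the betting fraction in a single product of independent e-values can be optimized at no cost. In our setting that is the case of one hypothesis. It gives a tail bound, which is not preserved by averaging over a prior. Our first proof uses a first-passage argument of the same type as theirs, which goes back to Newman and Wright (1982), and obtains the monotonicity it needs from Poisson thinning. Our second proof was prompted by the $O(\log d)$ weak-type bound of Spector and Stockdale (2026) for the heat maximal operator on $\mathbb R^d$, since improved to $O(\log\log d)$ by Wang et al. (2026). We prove a logarithmic bound with explicit constants for resampling in an arbitrary product space.

We also take up a question of Thiemann et al. (2017), who observed quasiconvexity of their bound well outside their sufficient conditions. We give a condition that does not involve the losses, is sharp up to a constant factor in the number of hypotheses, and covers the sizes used in their experiments.

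Section 2 recalls the background. Section 3 contains the main theorem, Section 4 treats the PAC-Bayes-kl inequality, and Section 5 treats quasiconvexity.

## 2. Background on PAC-Bayesian Analysis

#### Notations

The sample $S=(Z_1,\dots,Z_n)$ consists of independent draws from a distribution $\mathcal D$ on a space $\mathcal Z$. The loss $\ell(h,z)$ of a hypothesis $h\in\mathcal H$ is jointly measurable. It takes values in $[0,1]$ unless we say otherwise. We write
$$L(h)=\mathbb E_Z[\ell(h,Z)],\qquad \hat L(h,S)=\frac1n\sum_{i=1}^n\ell(h,Z_i).$$
The class $\mathcal H$ and the prior $\pi$ do not depend on $S$. We consider only posteriors with $\mathrm{KL}(\rho\|\pi)<\infty$, since the bounds are trivial otherwise. Because $\pi$ is the prior, we denote the number $3.14\ldots$ by $\varpi$.

The KL divergence between Bernoulli distributions is $\mathrm{kl}(x\|y)$. Its Poisson counterpart, for $x\ge0$ and $y>0$, is
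$$\psi(x\|y)=x\ln\frac xy-x+y=\sup_{a>0}\,\{x\ln a+(1-a)y\},\tag{1}$$
with $0\ln0=0$. For $x<y$ the supremum can be restricted to $a<1$.

#### Change of Measure

We use the change of measure inequality in its deterministic form.

**Lemma 1** (Donsker and Varadhan, 1975). *If $f:\mathcal H\to[-\infty,\infty)$ is measurable and bounded above, then every $\rho$ satisfies*
$$\mathbb E_\rho[f(h)]\le \mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi\big[e^{f(h)}\big].$$

#### PAC-Bayes-kl and PAC-Bayes-λ Inequalities

We quote the two inequalities that we improve. Our proofs do not use them.

**Theorem 2** (Seeger, 2002; Maurer, 2004; Thiemann et al., 2017). *Let $\delta\in(0,1)$. With probability at least $1-\delta$, all $\rho$ and all $\lambda\in(0,2)$ satisfy*
$$\mathrm{kl}\big(\mathbb E_\rho[\hat L(h,S)]\,\big\|\,\mathbb E_\rho[L(h)]\big)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac{2\sqrt n}{\delta}}{n},\tag{2}$$
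$$\mathbb E_\rho[L(h)]\le\frac{\mathbb E_\rho[\hat L(h,S)]}{1-\frac\lambda2}+\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac{2\sqrt n}{\delta}}{\lambda(1-\frac\lambda2)n}.\tag{3}$$

## 3. PAC-Bayes-λ Inequality with a Constant Confidence Term

The following theorem is our main result.

**Theorem 3.** *Let the loss take values in $[0,\infty)$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $\rho$ and all $\lambda>0$ satisfy*
$$\mathbb E_\rho\mathbb E_Z\big[1-e^{-\lambda\ell(h,Z)}\big]\le\lambda\,\mathbb E_\rho[\hat L(h,S)]+\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac2\delta}{n}.\tag{4}$$
*If the loss takes values in $[0,1]$, then on the same event*
$$\mathbb E_\rho[L(h)]\le\frac1{1-e^{-\lambda}}\left(\lambda\,\mathbb E_\rho[\hat L(h,S)]+\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac2\delta}{n}\right),\tag{5}$$
*and, in particular, all $\rho$ and all $\lambda\in(0,2)$ satisfy*
$$\mathbb E_\rho[L(h)]\le\frac{\mathbb E_\rho[\hat L(h,S)]}{1-\frac\lambda2}+\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac{2}{\delta}}{\lambda(1-\frac\lambda2)n}.\tag{6}$$

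The idea is to make the sample size Poisson. The exponential moment under the prior then becomes the likelihood ratio of a thinned sample, and a larger $\lambda$ deletes more points. Deleting points can only increase the exponential moment. As a result, the union bound over $\lambda$ telescopes.

**Proof.** Put $a_\lambda(h)=\mathbb E_Z[1-e^{-\lambda\ell(h,Z)}]$. For a finite sequence $T$ of points of $\mathcal Z$, of any length, define
$$M_\lambda(T)=\mathbb E_\pi\Big[\exp\Big(n\,a_\lambda(h)-\lambda\sum_{z\in T}\ell(h,z)\Big)\Big].$$
Here $n$ stays fixed whatever the length of $T$. Since the loss is nonnegative, deleting points from $T$ cannot decrease $M_\lambda(T)$. By dominated convergence, $M_\lambda(T)$ is continuous in $\lambda$.

*Step 1: thinning.* Extend $S$ to an infinite i.i.d. sequence $Z_1,Z_2,\dots$. Independently of it and of each other, draw $N\sim\mathrm{Poisson}(n)$, a hypothesis $H\sim\pi$, and variables $U_1,U_2,\dots$ uniform on $[0,1]$. For $\lambda\ge0$ let
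$$T_\lambda=\big(Z_i:\ i\le N,\ U_i\le e^{-\lambda\ell(H,Z_i)}\big).$$
Thus $T_0=(Z_1,\dots,Z_N)$, and $T_{\lambda'}$ is a subsequence of $T_\lambda$ whenever $\lambda'\ge\lambda$.

Given $H=h$, the sequence $T_\lambda$ is a Poisson sample with intensity $\mu(dz)=ne^{-\lambda\ell(h,z)}\mathcal D(dz)$. That is, its law restricted to $\mathcal Z^k$ is $e^{-\mu(\mathcal Z)}\mu^{\otimes k}/k!$. We have $\mu(\mathcal Z)=n-na_\lambda(h)$, so the density of this law with respect to the law of $T_0$ is $e^{na_\lambda(h)}\prod_{z\in T}e^{-\lambda\ell(h,z)}$. Averaging over $h$ shows that every measurable set $B$ of finite sequences satisfies
$$\mathbb P(T_\lambda\in B)=\mathbb E\big[M_\lambda(T_0)\mathbf 1\{T_0\in B\}\big].\tag{7}$$

*Step 2: telescoping.* Fix $A>0$ and $0=\lambda_0<\lambda_1<\dots<\lambda_k$. Let $B_0=\emptyset$ and
$$B_j=\Big\{T:\max_{1\le i\le j}M_{\lambda_i}(T)>A\Big\}.$$
These sets increase with $j$, and each is closed under deletion of points. In particular, $T_{\lambda_{j-1}}\in B_{j-1}$ implies $T_{\lambda_j}\in B_{j-1}$. On $B_j\setminus B_{j-1}$ we have $M_{\lambda_j}>A$, so (7) gives
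$$\begin{aligned}A\,\mathbb P(T_0\in B_j\setminus B_{j-1})&\le\mathbb P(T_{\lambda_j}\in B_j)-\mathbb P(T_{\lambda_j}\in B_{j-1})\\&\le\mathbb P(T_{\lambda_j}\in B_j)-\mathbb P(T_{\lambda_{j-1}}\in B_{j-1}).\end{aligned}$$
Summing over $j$ yields $A\,\mathbb P(T_0\in B_k)\le1$. Now let the finite set $\{\lambda_1,\dots,\lambda_k\}$ increase to the positive rationals. By continuity in $\lambda$, the set $B=\{T:\sup_{\lambda>0}M_\lambda(T)>A\}$ satisfies $\mathbb P(T_0\in B)\le1/A$.

*Step 3: fixed sample size.* The set $B$ is closed under deletion. Hence $S\in B$ and $N\le n$ together imply $T_0\in B$. These two events are independent, and $\mathbb P(N\le n)\ge\frac12$ for a Poisson variable with integer mean $n$ (Teicher, 1955). Therefore $\mathbb P(S\in B)\le2/A$.

Take $A=2/\delta$. With probability at least $1-\delta$ we have $M_\lambda(S)\le2/\delta$ for all $\lambda>0$. On this event, Lemma 1 with $f(h)=na_\lambda(h)-\lambda n\hat L(h,S)$ gives (4).

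For $\ell\in[0,1]$, concavity gives $1-e^{-\lambda\ell}\ge(1-e^{-\lambda})\ell$, which proves (5). The inequality $1-e^{-\lambda}\ge\lambda(1-\frac\lambda2)$ then proves (6). ∎

Since Theorem 3 holds for all $\lambda$, we can optimize the parameter away. Write
$$p=\mathbb E_\rho[\hat L(h,S)],\qquad q=\mathbb E_\rho[L(h)],\qquad \varepsilon=\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac2\delta}{n}.$$
By (1) with $a=e^{-\lambda}$, inequality (5) gives
$$\psi(p\|q)\le\varepsilon\qquad\text{whenever }p<q.\tag{8}$$
For a possibly unbounded loss with $v=\mathbb E_\rho\mathbb E_Z[\ell(h,Z)^2]<\infty$, inequality (4) and $1-e^{-x}\ge x-x^2/2$ give $q\le p+\sqrt{2v\varepsilon}$.

As an example, take $n=2000$, $\delta=0.05$, $p=0.05$, and $\mathrm{KL}(\rho\|\pi)=5$. With the best $\lambda$, the original bound (3) is $0.082$, and inversion of (2) gives $0.078$. The new bounds (6) and (5) are $0.076$ and $0.074$.

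We next show that little room is left in the confidence term.

**Proposition 4.** *Replace $\ln\frac2\delta$ by $\ln\frac C\delta$ in (5). If $0<C<1$, then for every $\delta$ the resulting statement fails for all large $n$. If $C=1$, it fails for $n=1$ and $\delta$ close to one.*

**Proof.** As in (8), the modified statement implies $n\psi(p\|q)\le\mathrm{KL}(\rho\|\pi)+\ln\frac C\delta$ whenever $p<q$.

Let $C<1$ and pick $x>0$ with $\ln\frac C\delta<x<\ln\frac1\delta$. Take a single hypothesis with zero-one loss and $L(h)=x/n$. The inequality is violated when $\hat L(h,S)=0$. This event has probability $(1-x/n)^n$, which tends to $e^{-x}>\delta$.

Let $C=1$ and $n=1$. Suppose that $h_1$ errs on an event of probability $0.1$ and $h_2$ errs on its complement, and take $\pi=(0.55,0.45)$. If $h_1$ errs on the sample, the posterior concentrated on $h_2$ has $\psi(0\|0.9)=0.9>\ln\frac1{0.45}=\mathrm{KL}(\rho\|\pi)$. Otherwise, the posterior $\rho=\pi$ has $\psi(0.45\|0.46)>0=\mathrm{KL}(\rho\|\pi)$. For $\delta$ close to one the inequality is thus violated on every sample. ∎

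## 4. PAC-Bayes-kl Inequality with a Doubly Logarithmic Term

We have $\mathrm{kl}(p\|q)=\psi(p\|q)+\psi(1-p\|1-q)$, and (8) controls only the first summand. So (2) can still be better than (8) when the loss and the KL divergence are large. The next theorem improves (2) itself.

**Theorem 5.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, all $\rho$ satisfy*
$$\mathrm{kl}\big(\mathbb E_\rho[\hat L(h,S)]\,\big\|\,\mathbb E_\rho[L(h)]\big)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac{10+3\ln n}{\delta}}{n}.\tag{9}$$
*The statement also holds with $\ln\frac{10+3\ln n}{\delta}$ replaced by*
$$\ln\frac{3+\ln n}{\delta}+\frac12\,\mathbb E_\rho\Big[\ln\frac1{1-\hat L(h,S)}\Big].\tag{10}$$

For $n\ge160$ the right hand side of (9) is smaller than that of (2) for every $\rho$ and $\delta$. The variant (10) is preferable for posteriors supported on accurate hypotheses.

The proof uses the following maximal inequality. Put $\kappa=1+\frac13\ln n$.

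**Lemma 6.** *Let $f_h(z)$ and $b(h)\in[0,\infty]$ be measurable. Suppose that $\mathbb E_Z[f_h(Z)]=0$ and that $1+tf_h\ge0$ whenever $0<t\le b(h)$. For $t>0$ define*
$$W_t(S)=\mathbb E_\pi\Big[\mathbf 1\{t\le b(h)\}\prod_{i=1}^n\big(1+tf_h(Z_i)\big)\Big].$$
*Then every $A>1$ satisfies*
$$\mathbb P\Big(\sup_{t>0}W_t(S)>A\Big)\le\frac{\kappa}{A-1}.$$

If the sample is gradually redrawn as $t$ grows, then $W_t$ becomes a supermartingale. We compare the redrawn sample with the fixed one by the classical second moment method for hitting probabilities (see Benjamini et al., 1995). The variance is computed by a Fourier transform in $\ln t$. A transform in logarithmic time is also used by Spector and Stockdale (2026), whose argument is based on partial balayage.

**Proof of Lemma 6.** By Fatou's lemma, $W_t\le\liminf_{s\uparrow t}W_s$, so the supremum can be taken over the rationals. It therefore suffices to treat finitely many values $t_1<\dots<t_k$. Let $B_j\subseteq\mathcal Z^n$ be the set of samples for which $j$ is the first index with $W_{t_j}>A$. These sets are disjoint, and we must bound $\beta=\sum_j\mathbb P(S\in B_j)$.

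*Step 1: a supermartingale.* Draw $S^1\sim\mathcal D^n$. Obtain $S^{j+1}$ from $S^j$ by keeping each point with probability $t_j/t_{j+1}$ and otherwise replacing it by a fresh draw, independently across points. Every $S^j$ has law $\mathcal D^n$. Since $f_h$ is centered,
$$\mathbb E\big[1+t_{j+1}f_h(Z_i^{j+1})\,\big|\,S^1,\dots,S^j\big]=1+t_jf_h(Z_i^j).$$
The points of $S^{j+1}$ are conditionally independent, and $\mathbf 1\{t_j\le b(h)\}$ is nonincreasing in $j$. Hence $W_{t_j}(S^j)$ is a nonnegative supermartingale with mean at most one. By Ville's (1939) inequality, it exceeds $A$ with probability at most $1/A$.

Let $Y=\sum_j\mathbf 1\{S^j\in B_j\}$. Then $\mathbb E[Y]=\beta$ and $\mathbb P(Y>0)\le1/A$. The Cauchy-Schwarz inequality gives
$$A\beta^2\le\mathbb E[Y^2]=\beta^2+\mathrm{Var}[Y].\tag{11}$$

*Step 2: the variance.* We use the Hoeffding decomposition (Hoeffding, 1948; O'Donnell, 2014, Chapter 8). It writes $L^2(\mathcal D^n)$ as an orthogonal sum of subspaces of degrees $d=0,\dots,n$, where degree zero consists of the constants. The Markov operator that keeps each point with probability $s$ and otherwise redraws it multiplies the degree $d$ subspace by $s^d$.

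Let $g_{j,d}$ be the degree $d$ component of $\mathbf 1_{B_j}$, and let $r_j=\ln t_j$. A point survives between $S^j$ and $S^l$ with probability $e^{-|r_j-r_l|}$, so
$$\mathrm{Var}[Y]=\sum_{d=1}^n\sum_{j,l}e^{-d|r_j-r_l|}\langle g_{j,d},g_{l,d}\rangle.$$
Substituting the identity $e^{-d|r|}=\frac1\varpi\int_{\mathbb R}\frac{d}{d^2+\omega^2}e^{\mathrm i\omega r}\,\mathrm d\omega$ gives
$$\mathrm{Var}[Y]=\frac1\varpi\int_{\mathbb R}\sum_{d=1}^n\frac d{d^2+\omega^2}\Big\|\sum_je^{\mathrm i\omega r_j}g_{j,d}\Big\|^2\mathrm d\omega.$$
By orthogonality and the disjointness of the sets $B_j$, every $\omega$ satisfies
$$\sum_{d=0}^n\Big\|\sum_je^{\mathrm i\omega r_j}g_{j,d}\Big\|^2=\Big\|\sum_je^{\mathrm i\omega r_j}\mathbf 1_{B_j}\Big\|^2=\beta.$$
The ratio $d/(d^2+\omega^2)$ increases for $d\le|\omega|$ and decreases afterwards. Bounding it by its maximum over $d\in[1,n]$, we obtain
$$\mathrm{Var}[Y]\le\frac{2\beta}\varpi\left(\int_0^1\frac{\mathrm d\omega}{1+\omega^2}+\int_1^n\frac{\mathrm d\omega}{2\omega}+\int_n^\infty\frac{n\,\mathrm d\omega}{n^2+\omega^2}\right)=\Big(1+\frac{\ln n}\varpi\Big)\beta\le\kappa\beta.$$
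Together with (11), this gives $\beta\le\kappa/(A-1)$. ∎

It remains to pass from the products in Lemma 6 to the kl divergence. We do so by bounding each tangent plane of kl with an average over the parameter.

**Proof of Theorem 5.** For $p,q\in(0,1)$ define the affine function
$$\Lambda_{p,q}(x,y)=x\ln\frac pq+(1-x)\ln\frac{1-p}{1-q}+1-\frac pq\,y-\frac{1-p}{1-q}(1-y).$$
It has the symmetry $\Lambda_{p,q}(x,y)=\Lambda_{1-p,1-q}(1-x,1-y)$. Moreover,
$$\sup_{p,q\in(0,1)}\Lambda_{p,q}(x,y)\ge\mathrm{kl}(x\|y)\qquad\text{for all }x,y\in[0,1].\tag{12}$$
To see this, take $p=(1-\eta)x+\eta/2$ and $q=(1-\eta)y+\eta/2$, and let $\eta\downarrow0$. The first two terms tend to $\mathrm{kl}(x\|y)$, and the remaining ones sum to at least $1-1/(1-\eta)$.

*Step 1: application of Lemma 6.* Let $g$ be either $\ell$ or $1-\ell$, and put
$$x_h=\frac1n\sum_{i=1}^ng(h,Z_i),\qquad y_h=\mathbb E_Z[g(h,Z)].$$
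For $v>0$ define
$$V_v=\mathbb E_\pi\Big[\mathbf 1\{y_h>0,\ v\ge1-y_h\}\,v^{-n}\prod_{i=1}^n\Big(1+\frac{v-1}{y_h}\,g(h,Z_i)\Big)\Big].$$
For $y_h>0$ let $f_h=g(h,\cdot)/y_h-1$. Then
$$\frac1v\Big(1+\frac{v-1}{y_h}g(h,z)\Big)=1+\Big(1-\frac1v\Big)f_h(z).$$
Thus $V_v$ has the form required by Lemma 6 in each of two ranges:

- For $v>1$, use $f_h$, with $t=1-1/v$ and $b(h)=1$.
- For $v<1$, use $-f_h$, with $t=1/v-1$ and $b(h)=y_h/(1-y_h)\in(0,\infty]$.

In both ranges, set $f_h=0$ and $b(h)=0$ when $y_h=0$. Also $V_1\le1$. Hence, for $A>1$, with probability at least $1-2\kappa/(A-1)$ we have $V_v\le A$ for all $v>0$.

*Step 2: averaging over $v$.* For $x\in[0,1]$, $y\in(0,1]$, and $\gamma>0$ let
$$I_\gamma(x,y)=\int_{1-y}^\infty\Big(1+\frac{v-1}y\Big)^{nx}e^{-n\gamma(v-1)}\,\mathrm dv.$$
Multiply the inequality $V_v\le A$ by $v^ne^{-n\gamma(v-1)}$ and integrate over $v>0$. Since $1+ug\ge(1+u)^g$ for $u>-1$ and $g\in[0,1]$, we get
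$$\mathbb E_\pi\big[\mathbf 1\{y_h>0\}\,I_\gamma(x_h,y_h)\big]\le A\,I_\gamma(1,1)\qquad\text{for all }\gamma>0.$$
These are Gamma integrals. In Appendix A we evaluate them and show that
$$\frac{I_\gamma(x,y)}{I_\gamma(1,1)}\ge\sqrt x\,e^{n\Lambda_{p,q}(x,y)}\qquad\text{for }\gamma=\frac{1-p}{1-q}.\tag{13}$$
By Fubini's theorem, almost surely $x_h=0$ for $\pi$-almost every $h$ with $y_h=0$. So with probability at least $1-2\kappa/(A-1)$,
$$\mathbb E_\pi\big[\sqrt{x_h}\,e^{n\Lambda_{p,q}(x_h,y_h)}\big]\le A\qquad\text{for all }p,q\in(0,1).$$

*Step 3: change of measure.* Write $\Lambda_{p,q}(h)=\Lambda_{p,q}(\hat L(h,S),L(h))$. By the symmetry of $\Lambda$, the two choices of $g$ give
$$\mathbb E_\pi\Big[\sqrt{\hat L(h,S)}\,e^{n\Lambda_{p,q}(h)}\Big]\le A,\qquad\mathbb E_\pi\Big[\sqrt{1-\hat L(h,S)}\,e^{n\Lambda_{p,q}(h)}\Big]\le A.\tag{14}$$
Each inequality holds for all $p,q$ with probability at least $1-2\kappa/(A-1)$.

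Take $A=1+4\kappa/\delta$, so that both hold with probability at least $1-\delta$. Adding them and using $\sqrt x+\sqrt{1-x}\ge1$ gives
$$\mathbb E_\pi\big[e^{n\Lambda_{p,q}(h)}\big]\le2A\le\frac{10+3\ln n}\delta.$$
Since $\Lambda_{p,q}$ is affine, Lemma 1 yields
$$n\Lambda_{p,q}\big(\mathbb E_\rho[\hat L(h,S)],\mathbb E_\rho[L(h)]\big)\le\mathrm{KL}(\rho\|\pi)+\ln\frac{10+3\ln n}\delta$$
for all $\rho$, $p$, and $q$. Now (9) follows from (12).

For the variant (10), use only the second inequality in (14), with $A=1+2\kappa/\delta\le(3+\ln n)/\delta$. Apply Lemma 1 to $n\Lambda_{p,q}(h)+\frac12\ln(1-\hat L(h,S))$ and use (12) again. ∎

## 5. Strong Quasiconvexity for Arbitrary Empirical Losses

We now turn to minimization. Both (3) and (6) have a right hand side of the form
$$\mathcal F_c(\rho,\lambda)=\frac{\mathbb E_\rho[\hat L(h,S)]}{1-\lambda/2}+\frac{\mathrm{KL}(\rho\|\pi)+c}{n\lambda(1-\lambda/2)},\qquad c\ge\ln2.$$
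The procedure of Thiemann et al. (2017) alternates between the minimizer in $\rho$ and the minimizer in $\lambda$, which are
$$\frac{\mathrm d\rho_\lambda}{\mathrm d\pi}(h)=\frac{e^{-\lambda n\hat L(h,S)}}{\mathbb E_\pi[e^{-\lambda n\hat L(h',S)}]},\qquad\lambda(\rho)=\frac2{1+\sqrt{1+\frac{2n\mathbb E_\rho[\hat L(h,S)]}{\mathrm{KL}(\rho\|\pi)+c}}}.\tag{15}$$
Put $\mathcal F_c(\lambda)=\mathcal F_c(\rho_\lambda,\lambda)$. As in their paper, a function is *strongly quasiconvex* if its value at any interior point of a segment is smaller than the larger of its values at the endpoints.

**Theorem 7.** *Let $c\ge\ln2$.*

*(i) Suppose that the minimizers of $\hat L(\cdot,S)$ have total prior mass at least $1/m$, as is always the case for a uniform prior on $m$ hypotheses. If*
$$\ln m<1+2\sqrt{2c-1},$$
*then $\mathcal F_c(\lambda)$ is strongly quasiconvex on $(0,2)$, and the alternating updates (15) converge to its global minimum.*

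*(ii) Let $m$ be an integer with $\ln(m-1)>2+2\sqrt{2c+1}$, and let $n\ge2\ln(m-1)$. For the uniform prior on $m$ hypotheses there are empirical losses in $[0,1]$ for which $\mathcal F_c(\lambda)$ is not quasiconvex.*

The critical number of hypotheses is therefore $e^{\sqrt{8c}}$ up to an absolute constant factor. The proof uses the variance criterion of Thiemann et al. (2017, Section 4), and (ii) adapts their example with two loss levels. What we add is a nearly sharp estimate of the variance.

**Proof.** Write
$$E=\mathbb E_{\rho_\lambda}[\hat L(h,S)],\qquad K=\mathrm{KL}(\rho_\lambda\|\pi),\qquad V=\lambda^2n^2\,\mathrm{Var}_{\rho_\lambda}[\hat L(h,S)].$$
By the calculation in Appendix B, $\mathcal F_c'(\lambda)$ has the sign of
$$G(\lambda)=\tfrac12\lambda^2nE-(1-\lambda)(K+c),$$
and at every zero of $G$,
$$G'(\lambda)=\frac{2-\lambda}{2\lambda}\,(2K+2c-V).\tag{16}$$

(i) Let $R=\max\{\ln m,1\}$ and $a=(R-1)/2$. Then $a\ge0$ and $a^2+1<2c$. The variable $u=\ln(\mathrm d\rho_\lambda/\mathrm d\pi)$ is at most $R$. Under $\rho_\lambda$ it has mean $K$ and variance $V$, and $\mathbb E_{\rho_\lambda}[e^{-u}]=1$. Hence
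$$V-2K\le\mathbb E_{\rho_\lambda}[\phi(u)],\qquad\text{where }\phi(u)=(u-a)^2-2u+2(a+1)(1-e^{-u}).$$
The derivative $\phi'$ is convex, with $\phi'(0)=0$ and $\phi''(0)=-2a\le0$. So $\phi'$ is nonnegative on $(-\infty,0]$, and on $(0,\infty)$ it can change sign only from negative to positive. The maximum of $\phi$ on $(-\infty,R]$ is thus attained at $0$ or at $R=2a+1$. We have
$$\phi(0)=a^2,\qquad\phi(R)\le(a+1)^2-2(2a+1)+2(a+1)=a^2+1.$$
It follows that $V-2K<2c$ for every $\lambda$.

By (16), $G'$ is positive at every zero of $G$. Since $G(0+)=-c$ and $G>0$ on $(1,2)$, there is exactly one zero. The function $\mathcal F_c$ strictly decreases before it and strictly increases after it, which proves strong quasiconvexity.

As $E$ is nonincreasing and $K$ is nondecreasing in $\lambda$, the map $\lambda\mapsto\lambda(\rho_\lambda)$ is nondecreasing. It is also continuous, with values in $[2/(1+\sqrt{1+2n/c}),1]$. Its iterates are therefore monotone and converge to a fixed point. By (15), a fixed point is a zero of $G$, so it is the global minimizer.

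(ii) Let $R=\ln(m-1)$. Let $\rho^*$ put mass $\frac12$ on $h_1$ and spread the rest evenly over the other hypotheses. Its divergence from the prior is $K^*=\ln\frac m2-\frac R2$, which lies in $[\frac R2-\ln2,\frac R2]$. Set
$$\lambda^*=\frac{K^*+c}{K^*+c+R/4}\in\big[\tfrac23,1\big).$$
Give $h_1$ empirical loss zero, and give every other hypothesis empirical loss $R/(n\lambda^*)\le1$. Then $\rho_{\lambda^*}=\rho^*$ and $\lambda^*nE=R/2$, so $G(\lambda^*)=0$. By the assumption on $m$,
$$V=R^2/4>R+2c\ge2K^*+2c.$$
Now (16) shows that $\lambda^*$ is a strict local maximum of $\mathcal F_c$. ∎

Without information on the losses, the conditions of Thiemann et al. (2017) guarantee quasiconvexity for $m\le1+e^2c/2$, where $c=\ln\frac{2\sqrt n}\delta$. For $n=2000$ and $\delta=0.05$ this allows 28 hypotheses, while Theorem 7 allows 4800. With the same $\delta$ and their confidence term, Theorem 7 covers all $m\le2000$ once $n\ge120$. This accounts for the quasiconvexity seen in their experiments. For the tighter bound (6) the value of $c$ is smaller, and at $\delta=0.05$ the guarantee is $m\le424$ for every $n$.

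## 6. Conclusion

We have removed the sample size from the confidence term of the PAC-Bayes-λ inequality and reduced its contribution in the PAC-Bayes-kl inequality to $\ln\ln n+O(1)$. We have also found, up to a constant factor, the number of hypotheses at which quasiconvexity can first fail.

Two questions remain. We do not know whether $10+3\ln n$ in Theorem 5 can be replaced by a constant. Also, Theorems 3 and 5 require hypotheses that are independent of the sample, so they do not cover the overlapping training and validation sets of Thiemann et al. (2017, Section 5). Theorem 7 is deterministic and does apply to that construction.

## Appendix A. Calculation of the Integral $I_\gamma(x,y)$

We prove (13). It is trivial for $x=0$, so let $x>0$. For $s>0$ put $\sigma(s)=\Gamma(s+1)(e/s)^s$. The substitution $w=v-1+y$ gives
$$I_\gamma(x,y)=\frac{e^{n\gamma y}}{y^{nx}}\int_0^\infty w^{nx}e^{-n\gamma w}\,\mathrm dw=\frac{e^{n\gamma y}\,\Gamma(nx+1)}{n\gamma\,(n\gamma y)^{nx}}=\frac{\sigma(nx)}{n\gamma}\,e^{n\psi(x\|\gamma y)}.$$
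Binet's second formula (Whittaker and Watson, 1927, §12.32) states that
$$\ln\frac{\sigma(s)}{\sqrt{2\varpi s}}=2\int_0^\infty\frac{\arctan(t/s)}{e^{2\varpi t}-1}\,\mathrm dt.$$
The right hand side decreases in $s$, so $\sigma(nx)/\sigma(n)\ge\sqrt x$. Therefore
$$\frac{I_\gamma(x,y)}{I_\gamma(1,1)}\ge\sqrt x\,\exp\big(n\psi(x\|\gamma y)-n\psi(1\|\gamma)\big).$$
We have $\psi(1\|\gamma)=\gamma-1-\ln\gamma$. Applying (1) to $\psi(x\|\gamma y)$ with $a=p/(q\gamma)$ gives
$$\psi(x\|\gamma y)-\psi(1\|\gamma)\ge x\ln\frac pq+(1-x)\ln\gamma+1-\frac pq\,y-\gamma(1-y).$$
For $\gamma=\frac{1-p}{1-q}$ the right hand side equals $\Lambda_{p,q}(x,y)$.

## Appendix B. Derivatives of $\mathcal F_c(\lambda)$

We repeat the calculation of Thiemann et al. (2017) for a general $c$. Let $\Phi(\lambda)=-\ln\mathbb E_\pi[e^{-\lambda n\hat L(h,S)}]$. By (15), $\Phi=\lambda nE+K$. Differentiation under the expectation gives
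$$\Phi'=nE,\qquad E'=-\frac V{\lambda^2n},\qquad K'=\frac V\lambda.$$
Since $\mathcal F_c(\lambda)=(\Phi+c)/(n\lambda(1-\lambda/2))$, we obtain
$$\mathcal F_c'(\lambda)=\frac{\lambda(1-\lambda/2)nE-(1-\lambda)(\lambda nE+K+c)}{n\lambda^2(1-\lambda/2)^2}=\frac{G(\lambda)}{n\lambda^2(1-\lambda/2)^2}.$$
Furthermore,
$$G'(\lambda)=\lambda nE-\frac V2+(K+c)-\frac{(1-\lambda)V}\lambda.$$
At a zero of $G$ we have $\lambda nE=2(1-\lambda)(K+c)/\lambda$. Substituting this into the last display gives (16).
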